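# Reused Gaussian Noise Costs Θ(min{1, 4ⁿ/m}) per Round: Tight Long-Run Regret of Sampled FTPL for Quantum States under Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2020) bounded the regret of the expected prediction of a Follow-the-Perturbed-Leader (FTPL) algorithm for online quantum state learning. Their Gaussian perturbation is drawn once and reused, and they asked how much is lost when samples replace the expectation. We determine the long-run loss.

Consider a learner on $n\ge2$ qubits that averages $m$ perturbed leaders, reuses its perturbations, takes gradients at the state it plays, and has step size $1/\sqrt T$. For convex 1-Lipschitz losses in the non-realizable setting, its worst-case expected regret per round is $\Theta(\min\{1,4^n/m\})$ as $T\to\infty$ with $n$ and $m$ fixed. The constants are absolute.

The lower bound needs only an oblivious adversary and smooth losses, all but $O_{n,m}(\sqrt T)$ of which are linear. The upper bound holds even if the adversary knows the noise. Exponentially many samples are therefore needed for small long-run average regret, whereas a number independent of $n$ suffices if the noise is redrawn every round.

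## Introduction

Reconstructing an $n$-qubit state takes exponentially many copies, but predicting measurement outcomes is much cheaper. Aaronson et al. (2018) showed that this is so even when the measurements are chosen adversarially: entropic regularization gives regret $O(\sqrt{nT})$ over $T$ rounds.

Yang et al. (2020) proposed an alternative based on FTPL (Kalai and Vempala 2005). It adds a Gaussian Hermitian matrix to the accumulated gradients and predicts an extreme eigenvector. Since their adversary is oblivious, they use one noise matrix for all rounds. With $d=2^n$, they bound the expected regret by $O(d\sqrt T)$ for the absolute loss with binary labels, which is linear. For general convex losses, their bound concerns a learner that plays the exact expectation over the noise. They suggest estimating this expectation by sampling, and leave open how the regret depends on the number of samples.

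For linear losses one sample is enough, and better dimension dependence is known from online eigenvector problems (Garber, Hazan, and Ma 2015; Kotłowski and Warmuth 2015; Carmon et al. 2019). For convex losses, the closest results are those of Hazan and Minasyan (2020) and Suggala and Netrapalli (2020). They average $m$ leaders whose noise is redrawn every round. The extra regret per round is then $O(1/\sqrt m)$ for Lipschitz losses and $O(1/m)$ for smooth losses.

Those proofs need the current noise to be independent of the past gradients. With reused noise this fails even against an oblivious adversary, because the gradient of a nonlinear loss depends on the state played. We show that the resulting long-run regret per round is $\Theta(\min\{1,d^2/m\})$ for $d\ge4$. We know of no earlier published lower bound of this kind. The proof has three parts.

First, with constant probability, a single shift makes the top eigenvalues of $\Omega(\min\{m,d^2\})$ of the noise matrices degenerate, in a way that one fixed measurement detects. This is a nonlinear relative of ellipsoid fitting, which also has a threshold of order $d^2$ (Bandeira and Maillard 2023; Koehler and Sohn 2026).

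Second, a loss sequence fixed in advance can move the learner to such a shift, although the shift depends on noise that the adversary never sees. The sequence makes the learner record a description of its own noise in two diagonal entries of its accumulated gradient. Later losses branch on this record.

Third, a covering argument gives the matching upper bound.

The lower bound is asymptotic in $T$, with no explicit estimate of the horizon it needs, and it uses non-realizable losses.

## Preliminaries

**Notation** Let $\mathbb H_r$ be the space of $r\times r$ Hermitian matrices with inner product $\langle A,B\rangle=\mathrm{Tr}(AB)$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm. A GUE matrix is a standard Gaussian vector in $\mathbb H_r$. This is the noise of Yang et al. The constants $c,c_0,c_1,c_2,C$ are positive and absolute, and $C$ may change between occurrences. The nearest point of $[a,b]$ to $x$ is denoted $[x]_a^b$.

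**Potential and jump** For $W=(W^1,\dots,W^m)\in\mathbb H_r^m$, define
$$\Phi_W(A)=\frac1m\sum_{j=1}^m\lambda_{\max}(A+W^j).$$
Let $V_j$ be the top eigenspace of $A+W^j$. The subdifferential $\partial\Phi_W(A)$ consists of the averages $\frac1m\sum_j\sigma_j$, where $\sigma_j$ is a density matrix supported on $V_j$. By convexity,
$$\langle\sigma-\sigma',A-A'\rangle\ge0\qquad\text{for }\sigma\in\partial\Phi_W(A),\ \sigma'\in\partial\Phi_W(A').\tag{1}$$
The **jump** at $A$ is
$$J_W(A)=\max_{\sigma\in\partial\Phi_W(A)}\sigma_{11}-\min_{\sigma\in\partial\Phi_W(A)}\sigma_{11}.$$

**A perturbation bound** Suppose a projector $P$ commutes with $X$, and $X\preceq(\lambda_{\max}(X)-\Gamma)I$ on its range, where $\Gamma>\|Z\|$. Then every top unit eigenvector $v$ of $X+Z$ satisfies
$$|Pv|\le\frac{\|Z\|}{\Gamma-\|Z\|}.\tag{2}$$
To see this, apply $P$ to $(\lambda-X)v=Zv$ and use $\lambda\ge\lambda_{\max}(X)-\|Z\|$.

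## Problem Description and Settings

In round $t$ the learner predicts a $d\times d$ density matrix $\omega_t$. It then sees a measurement $0\preceq E_t\preceq I$ and a convex 1-Lipschitz loss $\ell_t$. Its regret against all density matrices $\omega$ is
$$\mathrm{regret}_T=\sum_{t=1}^T\ell_t(\langle E_t,\omega_t\rangle)-\min_\omega\sum_{t=1}^T\ell_t(\langle E_t,\omega\rangle).$$
Against any fixed $\omega$, each round contributes between $-1$ and $1$. An **oblivious sequence** is a list $(E_t,\ell_t)_{t\le T}$ fixed before the noise is drawn. A loss is **smooth** if its derivative is 1-Lipschitz.

**Algorithm 1** FTPL with $m$ reused samples

1. Draw independent GUE matrices $Z^1,\dots,Z^m$ and set $X_1=0$.
2. For $t=1,\dots,T$:
   - Predict $\omega_t=\frac1m\sum_jv_jv_j^\dagger$, where $v_j$ is a top unit eigenvector of $X_t+Z^j$.
   - Set $\nabla_t=\ell_t'(\langle E_t,\omega_t\rangle)E_t$ and $X_{t+1}=X_t-\eta\nabla_t$.

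Eigenvectors and subgradients may be chosen arbitrarily when they are not unique. In every case $\omega_t\in\partial\Phi_Z(X_t)$. For $m=1$ this is the algorithm of Yang et al. We call $X_t$ the learner's **position**, and we ignore multiples of $I$ in it because they do not affect predictions.

## Our Results

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for Algorithm 1, for all fixed $d\ge4$ and $m\ge1$.*

*(a) Suppose $\eta=\eta_T\to0$ and $\eta T\to\infty$. There are oblivious sequences, one for each $T$, with*
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{regret}_T]}T\ge c\min\Big\{1,\frac{d^2}m\Big\}.$$
*Their losses are smooth, and all but $O_{d,m}(1/\eta)$ are linear.*

*(b) For $\eta=1/\sqrt T$, even against an adversary that knows the noise,*
$$\mathbb E[\mathrm{regret}_T]\le T\min\Big\{1,\frac{8d^2}m\Big\}+O_{d,m}(T^{3/4}).$$

Since so few losses are nonlinear, (a) also holds if the learner is charged the loss of $\mathbb E[\omega_t]$. In the guarantee of Yang et al. for convex losses, it is therefore essential that the gradients too be evaluated at the exact expectation. Their guarantee for linear losses is unaffected.

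The first two subsections prove (a). The third proves (b) and compares it with fresh noise.

### Simultaneous Degeneracy of Gaussian Matrices

**Theorem 2.** *Let $D\ge2$ and let $W^1,\dots,W^m\in\mathbb H_D$ be independent GUE matrices. With probability at least $c_0$, some $A\in\mathbb H_D$ has $J_W(A)>c_0\min\{1,D^2/m\}$.*

We use a second moment calculation, similar to the energy method of Kaufman (1968). It yields only an exponentially small probability, which we amplify by concentration, following an idea of Frieze (1990).

Let $\mathrm{tail}(K)$ be the Frobenius distance from $K$ to the matrices of rank at most four.

**Lemma 3.** *(a) Let $K\in\mathbb H_\nu$ have $\mathrm{tail}(K)>0$, and let $B$ be a $\nu\times2$ matrix of independent standard complex Gaussians. Then $B^\dagger KB$ has a density on $\mathbb H_2$ bounded by $C\,\mathrm{tail}(K)^{-4}$.*

*(b) Let $G\in\mathbb H_\nu$ be GUE, $l=\lfloor\nu/10\rfloor^2$, and $1\le k\le l/4$ an integer. Then $\mathbb E(\nu/\mathrm{tail}(G))^{4k}\le C^k$.*

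*Proof.* (a) Let $\delta_i$ be the eigenvalues of $K$, and let $\theta_1,\theta_2$ be those of $\Theta\in\mathbb H_2$. The characteristic function at $\Theta$ has modulus
$$\prod_{i,a}(1+\delta_i^2\theta_a^2)^{-1/2}\le\prod_i(1+\delta_i^2\|\Theta\|_F^2)^{-1/2}\le\Big(1+\frac{\mathrm{tail}(K)^{10}\|\Theta\|_F^{10}}{5!}\Big)^{-1/2}.$$
The last step keeps the constant term and the terms with five distinct indices. It uses the fact that $\sum_i\delta_i^2$ is still at least $\mathrm{tail}(K)^2$ after any four terms are removed. The right side has integral $C\,\mathrm{tail}(K)^{-4}$ over $\mathbb H_2\cong\mathbb R^4$, so Fourier inversion gives the claim.

(b) Choose $l$ disjoint $5\times5$ blocks strictly above the diagonal. Every such block of a matrix of rank at most four is singular. Hence $\mathrm{tail}(G)^2$ is at least the sum of the squared least singular values of the blocks of $G$. These squares are independent exponential variables of mean $1/5$ (Edelman 1988). The negative moments of the Gamma distribution give
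$$\mathbb E\,\mathrm{tail}(G)^{-4k}\le\frac{5^{2k}}{(l-1)\cdots(l-2k)}\le(10/l)^{2k}.\qquad\square$$

*Proof of Theorem 2.* The choice $A=-W^1$ has jump at least $1/m$. We may therefore assume that $\nu=D-2$ exceeds a large absolute constant. Set $k=\min\{m,\lfloor l/4\rfloor\}$, with $l$ as in Lemma 3.

**A family of shifts.** Write one sample as
$$W^j=\begin{pmatrix}U&B^\dagger\\B&G\end{pmatrix},\qquad U\in\mathbb H_2,\quad G\in\mathbb H_\nu.$$
The three blocks are independent. Let $\mathcal B=\{Y\in\mathbb H_\nu:\|Y\|\le3\sqrt\nu\}$. By standard norm bounds, each of the events $G\in\mathcal B$ and $\|B\|\le3\sqrt\nu$ has probability at least $7/8$. For $Y,G\in\mathcal B$, define
$$R_Y=(9\sqrt\nu I-Y-G)^{-1},\qquad\tau_Y=\mathbb E[\mathrm{Tr}R_Y\mid G\in\mathcal B],$$
$$A_Y=(-\tau_YI_2)\oplus(Y-9\sqrt\nu I),\qquad S_Y=U+B^\dagger R_YB-\tau_YI_2.$$
The eigenvalues of $R_Y$ lie between $1/(15\sqrt\nu)$ and $1/(3\sqrt\nu)$. Call the sample **$\varepsilon$-tied at $Y$** if $G\in\mathcal B$, $\|B\|\le3\sqrt\nu$, and $\|S_Y\|_F\le\varepsilon$.

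The matrix $S_Y$ is a Schur complement of $A_Y+W^j$. If the sample is $0$-tied, then $A_Y+W^j\preceq0$, with kernel $\{(a,R_YBa):a\in\mathbb C^2\}$. Since $\|R_YB\|\le1$, this top eigenspace contains a unit vector with $|v_1|^2\ge1/2$ and another with $v_1=0$. Each $0$-tied sample thus adds at least $1/(2m)$ to $J_W(A_Y)$.

**One shift.** Given $G\in\mathcal B$, the matrix $B^\dagger R_YB$ has mean $(\mathrm{Tr}R_Y)I_2$, and its expected squared Frobenius deviation is $4\|R_Y\|_F^2\le4/9$.

A standard Gaussian conditioned on a convex set satisfies $\mathrm{Var}f\le\mathbb E|\nabla f|^2$ (Brascamp and Lieb 1976). The gradient of $\mathrm{Tr}R_Y$ in $G$ is $R_Y^2$, so its conditional variance is at most $1/81$. Therefore
$$\mathbb E\big[\|B^\dagger R_YB-\tau_YI_2\|_F^2\mid G\in\mathcal B\big]\le1/2.$$
With probability at least $5/8$, both norm conditions hold and this deviation has norm at most $2$. Integrating over $U$ gives, for $0<\varepsilon\le1$,
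$$\Pr[\varepsilon\text{-tied at }Y]\ge\varepsilon^4/C.\tag{3}$$

**Two shifts.** A sample that is $\varepsilon$-tied at both $Y$ and $Y'$ satisfies
$$\|B^\dagger(R_Y-R_{Y'})B-(\tau_Y-\tau_{Y'})I_2\|_F\le2\varepsilon.$$
This condition does not involve $U$. The identity $R_Y-R_{Y'}=R_Y(Y-Y')R_{Y'}$ gives $\mathrm{tail}(R_Y-R_{Y'})\ge\mathrm{tail}(Y-Y')/(225\nu)$. Integrating first over $U$, and then over $B$ by Lemma 3(a), yields
$$\Pr[\varepsilon\text{-tied at }Y\text{ and }Y']\le C\varepsilon^8\big(\nu/\mathrm{tail}(Y-Y')\big)^4.\tag{4}$$

**The second moment.** Let $\mu$ be the GUE law conditioned on $\mathcal B$. Let $\mathcal M$ be the $\mu$-measure of the set of $Y$ at which $W^1,\dots,W^k$ are all $\varepsilon$-tied. By independence and (3), $\mathbb E\mathcal M\ge(\varepsilon^4/C)^k$.

The measure $\mu\times\mu$ is at most twice the unconditioned law, under which $(Y-Y')/\sqrt2$ is GUE. So (4) and Lemma 3(b) give $\mathbb E\mathcal M^2\le(C\varepsilon^8)^k$. By Cauchy–Schwarz, $\Pr[\mathcal M>0]\ge c_1^k$, with $c_1<1$ independent of $\varepsilon$.

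Let $\kappa$ be the largest number of samples among the first $k$ that are $0$-tied at a common $Y\in\mathcal B$. Since $\mathcal B$ is compact and $S_Y$ is continuous in $Y$, letting $\varepsilon\downarrow0$ gives $\Pr[\kappa=k]\ge c_1^k$.

**Amplification.** The variable $\kappa$ is the size of the largest subfamily of independent variables having a property that passes to subfamilies. Boucheron, Lugosi, and Massart (2000) proved that every such variable satisfies
$$\mathbb Ee^{\lambda\kappa}\le\exp\big((e^\lambda-1)\mathbb E\kappa\big)\qquad(\lambda\ge0).$$
Taking $e^\lambda=e/c_1$ gives $\mathbb E\kappa\ge c_1k/e=:2c_2k$. As $\kappa\le k$, we get $\Pr[\kappa\ge c_2k]\ge c_2$. On this event, some $A_Y$ has jump at least $c_2k/(2m)$. □

### Steering the Learner with an Oblivious Sequence

The next theorem uses no property of the noise other than absolute continuity.

**Theorem 4.** *Fix $d\ge4$, $m\ge1$ and $\gamma>0$. Run Algorithm 1 with noise $Z=(Z^1,\dots,Z^m)$ drawn from any fixed joint density. Let $W^j$ be the upper left block of $Z^j$ of size $D=d-2$, and suppose*
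$$\rho:=\Pr\big[\sup_AJ_W(A)>\gamma\big]>0.$$
*If $\eta\to0$ and $\eta T\to\infty$, there are oblivious sequences with*
$$\mathbb E[\mathrm{regret}_T]\ge\rho\gamma T/8-O(1/\eta).$$
*Their losses are smooth, and all but $O(1/\eta)$ are linear. The implied constants depend on $d,m,\gamma$ and the density.*

The learner must be brought within a small multiple of $\eta$ of a point with a large jump. Finitely many bits about $W$ cannot locate such a point this accurately. They can, however, select a convex minimization problem whose solution is such a point. We construct these problems first, then the bits, and finally the loss sequence.

**Degenerate eigenvalues** We recall their local structure (see Shapiro and Fan 1995). For a subspace $V$, let $N_V$ be the space of traceless Hermitian matrices supported on $V$. Suppose $Y_0\in\mathbb H_D$ has top eigenspace $V$ of dimension $r$. For $Y$ near $Y_0$, integration around a small circle about $\lambda_{\max}(Y_0)$ gives
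$$P=\frac1{2\pi i}\oint(\zeta-Y)^{-1}d\zeta,\qquad YP=\frac1{2\pi i}\oint\zeta(\zeta-Y)^{-1}d\zeta,$$
where $P$ is the spectral projector for the top $r$ eigenvalues. Let $\Psi(Y)$ be the orthogonal projection of $YP-\frac1r\mathrm{Tr}(YP)P$ onto $N_V$.

The map $\Psi$ is smooth. It vanishes exactly when the top $r$ eigenvalues coincide, because projection from $N_{\mathrm{range}(P)}$ to $N_V$ is injective for $Y$ near $Y_0$. Since $Y_0$ acts as a scalar on $V$, the derivative of $\Psi$ at $Y_0$ is the projection onto $N_V$. Hence the matrices of top multiplicity $r$ form a manifold $\Sigma_r$ with normal space $N_V$ at $Y_0$.

These maps extend to the $d\times d$ matrices
$$\begin{pmatrix}Y&B\\B^\dagger&K+\mathrm{diag}(\phi_1,\phi_2)\end{pmatrix},\tag{5}$$
with $B,K$ fixed and $\phi_1,\phi_2$ very negative. Indeed, put $u=\mathrm{diag}(1/\phi_1,1/\phi_2)$. Then
$$(\zeta-K-u^{-1})^{-1}=-(I-u(\zeta-K))^{-1}u.$$
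By block inversion, the resolvent of (5) extends smoothly through $u=0$, where it equals $(\zeta-Y)^{-1}\oplus0$. So $P$ and $\Psi$ are smooth in $(Y,u)$ near $(Y_0,0)$. The two additional eigenvalues tend to $-\infty$, so the circle still encloses the top $r$ eigenvalues.

From now on we identify $A\in\mathbb H_D$ with $A\oplus0\in\mathbb H_d$.

**Plans** A plan consists of a matrix $A\in\mathbb H_D$, matrices $F_1,\dots,F_p\in\mathbb H_D$ with $\frac12I_D\preceq F_i\preceq I_D$, a vector $b\in[\frac12,1]^p$, and a number $\alpha\in(0,1]$. Write
$$A(s)=A+\sum_is_iF_i,\qquad F(\sigma)=(\langle F_i,\sigma\rangle)_{i\le p}.$$
The plan **fits** $W$ if there is $s^*\in\mathbb R^p$ with $|s^*|<1$ and the following properties, where $V_j$ is the top eigenspace of $A(s^*)+W^j$.

- (i) The map sending $s$ to the projections of $\sum_is_iF_i$ onto $N_{V_1},\dots,N_{V_m}$ is a bijection from $\mathbb R^p$ to $\prod_jN_{V_j}$.
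- (ii) The interior of $F(\partial\Phi_W(A(s^*)))$ contains the closed ball of radius $\alpha$ about $b$.
- (iii) $J_W(A(s^*))>\gamma$.

**Lemma 5.** *(a) Almost every $W$ with $\sup_AJ_W(A)>\gamma$ is fitted by some plan.*

*(b) The set of $W$ fitted by a given plan is open.*

*(c) Suppose a plan fits $W$, and $Z$ has upper left blocks $W$. For all sufficiently negative $\phi_1,\phi_2$, there is $s^*$ with $|s^*|<1$ such that (ii) and (iii) hold for $\Phi_Z$ at $A(s^*)\oplus\mathrm{diag}(\phi_1,\phi_2)$.*

*Proof.* (a) For each list of multiplicities, apply Sard's theorem to the map
$$\mathbb H_D\times\prod_j\Sigma_{r_j}\to\mathbb H_D^m,\qquad(A,(Y_j)_j)\mapsto(Y_j-A)_j.$$
The orthogonal complement of the image of its derivative consists of the tuples $\Delta_j\in N_{V_j}$ with $\sum_j\Delta_j=0$. So for almost every $W$, the sum $N=\sum_jN_{V_j}$ is direct at every $A$.

Choose $A$ with jump above $\gamma$. Take a basis $\Delta_1,\dots,\Delta_p$ of $N$ with $\|\Delta_i\|\le1/4$, and set $F_i=\frac34I_D+\Delta_i$ and $s^*=0$. Directness gives (i). Let $\sigma_0$ be the average of the maximally mixed states on the $V_j$. The subdifferential contains a neighborhood of $\sigma_0$ in $\sigma_0+N$. Hence (ii) holds with $b=F(\sigma_0)$ and small $\alpha$.

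(b), (c) Consider the equations $\Psi_j=0$, one for each sample, as equations in $s$. Their derivative is invertible by (i). The implicit function theorem gives a solution $s^*$ that depends continuously on $(W,u)$. Along this solution the top eigenspaces keep their dimensions and vary continuously. So the subdifferential, a compact convex set, varies continuously in the Hausdorff metric. All the required conditions are open and therefore persist. □

**Tests** A test is a triple $(A,G,\theta)\in\mathbb H_D\times\mathbb H_D\times\mathbb R$. It is **clean** for $W$ if every $A+W^j$ has a simple top eigenvalue and $\langle G,\nabla\Phi_W(A)\rangle\ne\theta$. Its bit is $1$ if this inner product exceeds $\theta$, and $0$ otherwise.

**Lemma 6.** *There are tests $(A_i,G_i,\theta_i)$ for $1\le i\le q$, and plans $\mathcal P_0,\dots,\mathcal P_{Q-1}$ with $Q=2^q$, such that the following has probability greater than $\rho/2$. All the tests are clean, and $\mathcal P_\chi$ fits $W$, where $\chi=\sum_i2^{i-1}\chi_i$ is formed from their bits $\chi_i$.*

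*Proof.* Let $A$ and $G$ range over a countable dense set. For each pair, take a countable dense set of thresholds avoiding the atoms of the law of $\langle G,\nabla\Phi_W(A)\rangle$. All these tests are clean on a Borel set of full measure, to which we restrict. Their bits determine $\nabla\Phi_W$ on a dense set, and hence determine the convex function $\Phi_W$ up to a constant.

We claim that they determine the $W^j$ up to order and multiples of $I_D$. For a two-dimensional subspace $V$ with projector $P_V$, and $A\in N_V$,
$$\lim_{M\to\infty}\Phi_W(A-M(I_D-P_V))=\text{const}+\frac1{m\sqrt2}\sum_j\|A+w_j\|_F,$$
where $w_j$ is the projection of $W^j$ onto $N_V$. The positions and strengths of the kinks determine the multiset $\{w_j\}$.

Now let $W$ and $W'$ have the same bits. By analyticity, a nonscalar Hermitian matrix has zero projection onto $N_V$ only for a null set of $V$. Choose $V$ outside this null set for each nonscalar difference $W^j-W'^{j'}$. Equality of the two multisets then proves the claim.

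Consequently, whether a plan fits $W$ depends only on the bits. On a standard Borel space, a Borel set that depends only on countably many Borel functions lies in the σ-algebra they generate (Blackwell 1956).

By Lemma 5(a), (b) and the Lindelöf property, there is a finite list of plans such that one of them fits $W$ with probability at least $3\rho/4$. Select the first that fits, or a default plan if none does. This selection is measurable in the bits. It therefore agrees with a function of finitely many bits outside an event of probability less than $\rho/4$. □

**Moves** Let $E\ne0$ be Hermitian, and let $g:\mathbb R\to\mathbb R$ be bounded, nondecreasing and Lipschitz. A move of size $h>0$ is the update
$$X\leftarrow X-h\,g(\langle E,\omega\rangle)E,$$
where $\omega$ is the current prediction. With $a=\|E\|$, it is produced by one round with measurement $(I+E/a)/2$ and a loss whose derivative is
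$$\ell'(x)=\frac{2ah}\eta\,g(a(2x-1)).$$
This loss is convex. It is also 1-Lipschitz and smooth when $h/\eta$ is below a constant depending on $\|E\|$ and $g$.

To **run $(E,g)$ for time $\tau$** is to make such moves with sizes summing to $\tau$. This takes $O(1+\tau/\eta)$ rounds. A constant $g$ translates the position by any prescribed matrix, exactly.

*Proof of Theorem 4.* Fix the tests and plans of Lemma 6. Let $H=\mathrm{diag}(0,\dots,0,1,-1)$. Every position below is a combination of $H$, $H^2$, and a **working block** in $\mathbb H_D$. We call its last two diagonal entries the **flags**.

Let $M$ be a large parameter and put $\Lambda=\sqrt M$. We analyze a fixed $Z$ in the event of Lemma 6. In the first three phases, limits and $O(\cdot)$ bounds refer to $M\to\infty$. They are uniform in $\eta\le1$ and in the adversary's own random choices.

**Phase 1: recording the bits.** For $i=1,\dots,q$, translate by $A_i-2QMH^2$. Then run
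$$E=M^{-3/2}G_i-H,\qquad g(x)=\big[M(M^{3/2}x-\theta_i)\big]_0^1$$
for time $2^{i-1}M$, and undo the translation.

Throughout this run, both flags are at most $-QM$ and the working block is $A_i+O(M^{-1/2})$. By continuity of the projectors in (5), $\omega\to\nabla\Phi_W(A_i)$. By (2), $\langle H,\omega\rangle=O(M^{-2})$. Hence
$$M^{3/2}\langle E,\omega\rangle\to\langle G_i,\nabla\Phi_W(A_i)\rangle.$$
Since the test is clean, for large $M$ the value of $g$ is exactly $\chi_i$ in every move. Phase 1 thus ends at
$$X=\chi MH+R_\chi.$$
Here $R_0,\dots,R_{Q-1}\in\mathbb H_D$ are known to the adversary and have norm $O(M^{-1/2})$.

**Phase 2: executing the correct plan.** For $a=0,\dots,Q-1$, let $A,F_i,b,\alpha,p$ be the data of $\mathcal P_a$, and put $\beta=\alpha/(2p)$. Let $h=\varepsilon\eta$, with a small constant $\varepsilon$ chosen below. Stage $a$ has three steps.

1. Translate by $B_a=A-R_a-a(M-\Lambda)H-2Q\Lambda H^2$.
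2. Make $\lceil2/(\beta h)\rceil$ moves of size $h$. Each uses an independent uniform index $i\le p$, the matrix $F_i$, and the function $g(x)=[x]_{1/4}^1-b_i$.
3. Translate by $-K_a$, where $K_a=B_a-h\sum(\frac14-b_i)F_i$ and the sum runs over the indices drawn.

The indices are drawn before the game, independently of $Z$. The working block stays $O(1)$ throughout this phase.

If $a\ne\chi$, one flag is at least $M-3Q\Lambda$ during step 2. By (2), $\langle F_i,\omega\rangle<1/4$ for large $M$. Steps 1 and 2 then translate by exactly $K_a$, so the stage has no net effect.

If $a=\chi$, the position during step 2 is
$$X(s)=A(s)+a\Lambda H-2Q\Lambda H^2,$$
starting from $s=0$. Both flags are at most $-Q\Lambda$, so (2) gives $\langle F_i,\omega\rangle>1/4$ for large $M$. Each move is therefore
$$s\leftarrow s-h\xi_ie_i,\qquad\xi=F(\omega)-b,\qquad|\xi_i|\le1.$$
Let $s^*$ be given by Lemma 5(c), and put $X^*=X(s^*)$ and $r=|s-s^*|$. For $r>0$, property (ii) supplies $\sigma\in\partial\Phi_Z(X^*)$ with $F(\sigma)=b+\alpha(s-s^*)/r$. Then (1) gives
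$$\xi\cdot(s-s^*)\ge\alpha r.$$

We now apply the drift method of Hajek (1982). Given the past, the next distance $r_+$ satisfies $|r_+-r|\le h$ and
$$\mathbb Er_+^2\le r^2-4\beta hr+h^2.$$
So $\mathbb Er_+\le r-\beta h$ whenever $r\ge h/(2\beta)$. Put $y=\beta r/(2h)$. When $y\ge1/4$, use $e^x\le1+x+x^2$ for $|x|\le1$. When $y<1/4$, use $y_+\le1/2$. In both cases,
$$\mathbb Ee^{y_+}\le(1-\beta^2/4)e^y+2.$$
Initially $y\le\beta/(2h)$. At the end of step 2 we therefore have $\mathbb Ee^y\le1+8/\beta^2$, and so
$$\mathbb Er\le\frac{2h}\beta\log\Big(1+\frac8{\beta^2}\Big).$$

Let $\widehat X$ be the position at that moment. We have $\|\widehat X-X^*\|\le\sqrt p\,r$. We can thus choose $\varepsilon$, depending only on the plans and $\gamma$, so that these moves have admissible losses and
$$\mathbb E\big[\|\widehat X-X^*\|\mid Z\big]\le\gamma\eta/16.\tag{6}$$
Phase 2 ends at $\widehat X-K_\chi$, which equals $\chi MH$ plus a bounded working block.

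**Phase 3: returning to $\widehat X$.** We must translate by exactly $K_\chi$ without knowing $\chi$. For $a=1,\dots,Q-1$, put
$$E=\frac{K_{a-1}-K_a}{M-\Lambda}.$$
This is $H$ plus a working block of norm $O(1/M)$. Perform three steps.

1. Translate by $-((a-1)\Lambda+M/2)H$.
2. Run $(E,g)$ with $g(x)=[x]_{-1/2}^{1/2}$ for time $M-\Lambda$.
3. Undo step 1, and translate by $(K_a-K_{a-1})/2$.

We claim that the net translation is $K_a-K_{a-1}$ if $\chi\ge a$, and zero otherwise. By induction, the coefficient of $H$ before step 1 is $(\chi-a+1)M+(a-1)\Lambda$ in the first case and $\chi\Lambda$ in the second. After step 1 it is at least $M/2$ or at most $-M/2$, respectively.

Step 2 changes this coefficient by at most $(M-\Lambda)/2$, so it keeps its sign and has absolute value at least $\Lambda/2$. The working block remains bounded. By (2), $\omega$ concentrates on the positive flag, so $\langle E,\omega\rangle$ tends to $1$ or $-1$, respectively. For large $M$, the value of $g$ is then constantly $1/2$ or $-1/2$, which proves the claim.

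A final translation by $K_0$ puts the learner at $\widehat X$.

For each $Z$ in the event of Lemma 6, the analysis so far holds once $M$ exceeds a threshold independent of $T$. Fix $M$ so that it holds for a set of $Z$ of probability at least $\rho/2$, and call these $Z$ good. The three phases take $O(1/\eta)$ rounds.

**Phase 4: collecting regret.** Let $P=e_1e_1^\dagger$. Translate by $-\eta P/2$. For the remaining rounds, use the measurement $P$ and alternate the losses $-x$ and $x$.

Every fixed state pays zero in each pair of rounds. If Phase 3 ended at $X$, the learner pays $\langle P,\omega_+-\omega_-\rangle$, where $\omega_\pm\in\partial\Phi_Z(X\pm\eta P/2)$. By (1), this is nonnegative for every $Z$.

For good $Z$ we have $X=\widehat X$. Let $\sigma_+$ and $\sigma_-$ maximize and minimize $\langle P,\cdot\rangle$ over $\partial\Phi_Z(X^*)$. Two density matrices differ by at most $2$ in trace norm, so (1) gives
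$$\pm\langle P,\omega_\pm-\sigma_\pm\rangle\ge-4\|\widehat X-X^*\|/\eta.$$
Each pair therefore costs at least $\gamma-8\|\widehat X-X^*\|/\eta$. By (6), its conditional expected cost is at least $\gamma/2$.

There are $T/2-O(1/\eta)$ pairs, and every other round contributes at least $-1$ against a fixed state. The expected regret is thus at least $\rho\gamma T/8-O(1/\eta)$. Some realization of the adversary's indices attains this bound, and it defines an oblivious sequence. □

*Proof of Theorem 1(a).* Apply Theorem 4 with $\gamma=c_0\min\{1,D^2/m\}$. Theorem 2 gives $\rho\ge c_0$. Since $D\ge d/2$, we may take $c=c_0^2/32$. □

### The Matching Upper Bound and Fresh Noise

Let $\mathrm{gap}(A)$ be the difference between the two largest eigenvalues of $A$.

**Lemma 7.** *For fixed $X\in\mathbb H_d$, a GUE matrix $Z$, and $\delta>0$, we have $\Pr[\mathrm{gap}(X+Z)\le\delta]\le d^2\delta$.*

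*Proof.* Fix an index $a$ and all entries of $Z$ except $y=Z_{aa}$. Let $f(y)=\lambda_{\max}(X+Z)$, and let $\mu$ be the top eigenvalue after row and column $a$ are deleted. The function $f$ is convex and at least $\mu$.

Consider the values of $y$ for which the gap is at most $\delta$ and some top unit eigenvector has $|v_a|^2\ge1/d$. At each of them, interlacing gives $f(y)\le\mu+\delta$, and $f$ has a subgradient of at least $1/d$. Two such values differ by at most $d\delta$, so they form a set of probability at most $d\delta$. Summing over $a$ proves the lemma. □

*Proof of Theorem 1(b).* The bound $T$ is trivial. For the other bound, let $\delta=T^{-1/4}$. Every position lies in the ball $\|X\|\le\sqrt T$, which has a $\delta$-net of size at most $(3T^{3/4})^{d^2}$.

If $4d^2$ samples have gap at most $\delta$ at some point of this ball, they have gap at most $3\delta$ at a net point. By Lemma 7, this has probability at most
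$$(3T^{3/4})^{d^2}(3md^2\delta)^{4d^2}=O_{d,m}(1/T).$$
That event contributes $O_{d,m}(1)$ to the expected regret. Assume it does not occur.

Let $v$ be a top unit eigenvector of $A$. For a unit vector $w$, put $z^2=1-|v^\dagger w|^2$ with $z\ge0$. Then
$$w^\dagger(A+\Delta)w\le\lambda_{\max}(A)-\mathrm{gap}(A)z^2+v^\dagger\Delta v+2\|\Delta\|z.$$
So $\lambda_{\max}(A+\Delta)-\lambda_{\max}(A)-v^\dagger\Delta v$ is at most both $2\|\Delta\|$ and $\|\Delta\|^2/\mathrm{gap}(A)$. Averaging over the samples gives
$$\Phi_Z(X_{t+1})-\Phi_Z(X_t)+\eta\langle\nabla_t,\omega_t\rangle\le\frac{8d^2\eta}m+\frac{\eta^2}\delta.$$

We sum over $t$, as in the potential analysis of Abernethy et al. (2014). For every state $\omega$, we have $\Phi_Z(X_{T+1})\ge\langle X_{T+1},\omega\rangle-\max_j\|Z^j\|$. Convexity of the losses now gives
$$\mathrm{regret}_T\le\max_\omega\sum_t\langle\nabla_t,\omega_t-\omega\rangle\le2\sqrt T\max_j\|Z^j\|+\frac{8d^2T}m+T^{3/4}.$$
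Taking expectations completes the proof. □

For comparison, we record the effect of redrawing the noise. This is the argument of Hazan and Minasyan (2020), applied to the present setting.

**Proposition 8.** *Suppose Algorithm 1 redraws all $m$ matrices every round and $\eta=1/\sqrt T$. On every oblivious sequence, its expected regret is at most $T/(2\sqrt m)+O_d(\sqrt T)$. For smooth losses it is at most $T/(4m)+O_d(\sqrt T)$.*

*Proof.* The function $\overline\Phi(X)=\mathbb E\lambda_{\max}(X+Z)$ is a Gaussian smoothing of a Lipschitz function, so its gradient is Lipschitz. Put $\overline\omega_t=\nabla\overline\Phi(X_t)$. Telescoping as above gives $\sum_t\langle\nabla_t,\overline\omega_t-\omega\rangle\le O_d(\sqrt T)$ for every state $\omega$.

Given the past, $x_t=\langle E_t,\omega_t\rangle$ has mean $\overline x_t=\langle E_t,\overline\omega_t\rangle$ and variance at most $1/(4m)$. The remaining term $\ell_t'(x_t)(x_t-\overline x_t)$ therefore has expectation at most $1/(2\sqrt m)$. For smooth losses, subtracting the mean-zero term $\ell_t'(\overline x_t)(x_t-\overline x_t)$ improves this to $1/(4m)$. □

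## Summary and Future Work

We determined the long-run cost of replacing the expectation in the FTPL method of Yang et al. by $m$ reused Gaussian samples. For $n\ge2$ qubits, step size $1/\sqrt T$, and convex 1-Lipschitz losses, the worst-case expected regret per round is $\Theta(\min\{1,4^n/m\})$. Up to an absolute constant, an oblivious adversary with smooth losses does as much long-run damage as an adversary that knows the noise.

For $\varepsilon$ below an absolute constant, long-run average regret $\varepsilon$ therefore takes $\Theta(4^n/\varepsilon)$ reused samples. With fresh noise, $O(1/\varepsilon^2)$ samples per round suffice, and $O(1/\varepsilon)$ suffice for smooth losses.

Two questions remain. Our construction spends $O_{n,m}(\sqrt T)$ rounds steering the learner, with a constant we have not estimated, so the shortest horizon at which the lower bound appears is unknown. It is also open whether the factor $4^n$ persists when the losses must come from measurement outcomes on one fixed state.
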